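# CONFINEMENT OF GRADIENT SPAN METHODS IN TYPICAL 1-LIPSCHITZ FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider systems of $m$ Lipschitz inequalities in $\mathbb R^n$, $n\ge2$, and algorithms which move in the linear span of the gradients they have computed, with arbitrary coefficients and unlimited memory. We prove that, for a Baire typical system of $m<n$ functions with Lipschitz constant 1 and for almost every initial point, every such algorithm which uses only true derivatives stays in the $m$-dimensional affine subspace determined by the initial gradients. The derivatives exist almost everywhere on that subspace. If only the most violated inequality is consulted, the algorithm stays on one line, whatever $m$ is. We add two complements. First, after an arbitrarily small Lipschitz perturbation of any locally Lipschitz function, almost every gradient step from almost every point ends at a point of nondifferentiability. Second, there is a coercive inequality in $\mathbb R^3$, without infeasible stationary points, whose solutions cannot be approached by steps along limiting gradients, of any lengths, from any point outside a cylinder.

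## 1. Introduction

Let $I$ be a finite set and let $f_i:\mathbb R^n\to\mathbb R$, $(i\in I)$, be locally Lipschitz. The associated feasibility problem asks for a point satisfying

$$f_i(x)\le0,\quad(i\in I).\tag{1}$$

Butnariu [6] approaches (1) by the generalized gradient method (GGM), which repeatedly subtracts from the current point a multiple of a convex combination of Clarke generalized gradients. The method is defined for all locally Lipschitz data, but the convergence criteria of [6] assume that the envelope $\max_i f_i$ is convex. In [6, Section 2] it is also argued, from Rademacher's theorem, that the parameters can be chosen so that the iterates are points of differentiability.

This suggests a general strategy for nonconvex problems: start at a generic point, use ordinary derivatives only, and rely on the freedom in the coefficients. In this note we show that the strategy fails. For typical 1-Lipschitz data, the derivatives met along the way never supply a new direction.

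In Section 2 we define *span methods*, which extend the GGM by allowing all linear combinations of past gradients, and we prove three geometric lemmas. Section 3 contains the main result (Theorem 1). For a typical system of 1-Lipschitz functions, in the sense of Baire category for uniform convergence, and for almost every $x$, any fewer than $n$ of the gradients at $x$ span an invariant affine subspace through $x$. At every other point of that subspace, every derivative which exists is parallel to it. For a single inequality, heavy ball, conjugate gradient and similar methods therefore never leave their first search line as long as they use true derivatives.

Typical 1-Lipschitz functions have many stationary points, so in Sections 4 and 5 we turn to problems which have none outside the solution set. Theorem 2 shows that the step lengths leading to points of differentiability may form a null set from almost every initial point. It yields an inequality in $\mathbb R^3$ without stationary points on which randomized span methods fail from almost every point of a wedge, for a suitable choice of generalized gradient where the derivative does not exist. Theorem 3 concerns the GGM itself. It gives a function on $\mathbb R^3$ which is locally piecewise affine on an open set of infeasible points, while no step along a limiting gradient leaves that set.

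Positive results for nonconvex functions rest on additional structure or on additional operations. The subgradient method behaves well on tame functions [11]. Random initialization avoids points of nondifferentiability, for almost all constant step lengths, if the function is $C^2$ near almost every point [4]. Randomized span methods find approximately stationary points if the vectors supplied to them are consistent with the variation of the function along the segments searched [22], [23]. The method of [12] dispenses with that assumption by perturbing the search direction out of the span. Section 4 shows that a random initial point does not make the assumption automatic.

The closest negative result known to us is due to Daniilidis and Drusvyatskiy [9]. They construct a Lipschitz function on $\mathbb R^4$, an initial point and a selection of generalized gradients for which the subgradient method, with nonsummable and square summable steps, has no stationary cluster point. Their selection is not the derivative. Further examples are in [21]. Oracle lower bounds such as [18] concern deterministic methods with a prescribed initial point and finitely many queries. In our results one function serves for all coefficients, for infinitely many steps, and for almost all initial points in the region considered.

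The geometric ideas come from Nikodym's set [20] and its developments by Davies [10], Larman [19] and Falconer [15]. Typical Lipschitz functions have maximal generalized gradients [5], and their differentiability on a set fixed in advance is studied in [14]. The difficulty in Theorem 1 is that the subspaces are determined by the function itself.

## 2. Span Methods And Three Geometric Lemmas

In this section we fix the terminology and prepare the constructions. We write $|E|$ for Lebesgue measure and $B_r$ for the closed ball of radius $r$ about the origin.

A *limiting gradient* of a locally Lipschitz function $f$ at $x$ is a limit of derivatives $\nabla f(x_p)$ with $x_p\to x$. The generalized gradient $\partial f(x)$ is the convex hull of the limiting gradients. It is unchanged if the points $x_p$ are required to avoid a given null set. We also use its upper semicontinuity and Lebourg's mean value theorem (see [7, Chapter 2]). A point $x$ is *stationary* if $0\in\partial f(x)$.

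The GGM of [6] is the iteration

$$x^{k+1}=x^k-\lambda_k\sum_{i\in I}w_k(i)\xi_i^k,\qquad \xi_i^k\in\partial f_i(x^k),\tag{2}$$

with real $\lambda_k$ and nonnegative weights of sum 1. More generally, a *span sequence* is a sequence such that

$$x^{k+1}\in x^0+\operatorname{span}\{\xi_i^l\mid 0\le l\le k,\ i\in I_l\},\qquad \xi_i^l\in\partial f_i(x^l),\tag{3}$$

where $I_l\subseteq I$ is the set of inequalities consulted at step $l$. The coefficients may be random, and may be chosen with complete knowledge of the problem. The sequence is *proper* if each $I_l$ contains only indices maximizing $f_i(x^l)$. It is *classical* if, for $i\in I_l$, the derivative $\nabla f_i(x^l)$ exists and equals $\xi_i^l$.

Scheme (3) includes (2), the heavy ball and conjugate gradient methods, proximal bundle methods, and BFGS started from a multiple of the identity. It does not include coordinatewise rescaling or sampling from a full neighborhood of the iterate.

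Write the points of $\mathbb R^d\times\mathbb R$ as $(t,s)$. The *width* of an open set $O$ in this space is

$$w(O):=\sup_\gamma|\{s\mid(\gamma(s),s)\in O\}|,$$

where $\gamma$ ranges over the $\frac12$-Lipschitz maps $\mathbb R\to\mathbb R^d$. Width is countably subadditive. The first lemma is a Nikodym type statement with width in place of measure. Its proof uses the binary form of the Perron tree (cf. Keich [17]).

**LEMMA 1.** *For each $\varepsilon>0$ there is an open set $O\subset\mathbb R^d\times\mathbb R$ with $w(O)\le\varepsilon$ and with the following property. For every point $(t^0,s^0)$ and all $0<\delta\le T$, the vectors $\sigma$ such that*

$$(t,\ s^0+\langle\sigma,t-t^0\rangle)\in O\quad\text{whenever }\delta\le\|t-t^0\|\le T\tag{4}$$

*form an open dense subset of the open unit ball of $\mathbb R^d$.*

*Proof:* Fix a rational vector $\sigma^0$, a rational $\kappa>0$ with $\|\sigma^0\|+\kappa<1$, rational numbers $b,c$, a signed coordinate vector $e$, and $\eta>0$. To each finite or infinite sequence $\omega$ of signs associate the 1-Lipschitz affine function

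$$L_\omega(t):=b+\langle\sigma^0,t\rangle+\kappa\sum_{j\ge1}\omega_j2^{-j}(\langle e,t\rangle-c-j\eta).$$

If $\omega$ has finite length $i\ge0$, put

$$Q_\omega:=\{(t,s)\mid |\langle e,t\rangle-c-i\eta|<\eta,\ \ |s-L_\omega(t)|<4\eta2^{-i}\}.$$

For every infinite continuation $\omega'$ of $\omega$, and for $|\langle e,t\rangle-c-i\eta|<\eta$, we have

$$|L_{\omega'}(t)-L_\omega(t)|\le\eta\sum_{j>i}2^{-j}(j-i+1)=3\eta2^{-i}.\tag{5}$$

Hence the union $O'$ of the sets $Q_\omega$ contains the graph of every $L_{\omega'}$ over the half-space $\langle e,t\rangle\ge c$.

We estimate $w(O')$. Fix $\gamma$. Each function $s\mapsto s-L_\omega(\gamma(s))$ increases at rate at least $\frac12$. So the parameters for which the curve lies in $Q_\omega$ have measure at most $16\eta2^{-i}$.

Suppose that the curve meets, at parameters $s$ and $s'$, the sets belonging to two initial segments of one infinite sequence $\omega'$, of lengths $i$ and $i'$. By (5), $|s-L_{\omega'}(\gamma(s))|<7\eta$, and likewise for $s'$. Thus $|s-s'|<28\eta$, whence $\|\gamma(s)-\gamma(s')\|<14\eta$ and $|i-i'|<16$. At most 16 initial segments of $\omega'$ therefore have their sets met. Averaging over independent fair signs shows that the sum of $2^{-i}$ over all the sets met is at most 16. Consequently $w(O')\le256\eta$.

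Next suppose that

$$q:=c-\langle e,t^0\rangle>0,\qquad |s^0-b-\langle\sigma^0,t^0\rangle|\le\kappa q.\tag{6}$$

The numbers $c_j:=\kappa2^{-j}(q+j\eta)$ satisfy $\kappa q\le2c_1$, $c_j\le2c_{j+1}$ and $c_j\to0$. A remainder of modulus at most $2c_j$ can be reduced to modulus at most $c_j$ by adding $\pm c_j$. Choosing the signs successively, we obtain $\omega'$ with $L_{\omega'}(t^0)=s^0$. The slope of $L_{\omega'}$ is within $\kappa$ of $\sigma^0$.

Let $O$ be the union of the sets $O'$ over the countably many choices of $(\sigma^0,\kappa,b,c,e)$, with values of $\eta$ whose sum is $\varepsilon/256$. Given $(t^0,s^0)$, $\delta$, $T$ and $e$, consider the slopes for which the inclusion in (4) holds on the compact set

$$\{t\mid\langle e,t-t^0\rangle\ge\delta/\sqrt d,\ \|t-t^0\|\le T\}.$$

They form an open set. This set is dense because, for any $\sigma^0$ and $\kappa$, we can choose $c$ and $b$ satisfying (6) with $q<\delta/\sqrt d$. Intersecting over the $2d$ vectors $e$ proves the density asserted in the lemma. Openness follows from compactness. ■

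The next lemma is the width function construction of Alberti, Csörnyei and Preiss [2].

**LEMMA 2.** *If $O$ is open and $w(O)\le\varepsilon$, there is $u:\mathbb R^d\times\mathbb R\to[0,\varepsilon]$ which is 2-Lipschitz in $t$ and satisfies*

$$0\le u(t,s+h)-u(t,s)\le h,\quad(h>0),$$

*with equality on the right whenever $\{t\}\times[s,s+h]\subset O$.*

*Proof:* Let $u(t,s)$ be the supremum of

$$|\{r\le s'\mid(\gamma(r),r)\in O\}|-(s'-s)$$

over all $s'\ge s$ and all $\frac12$-Lipschitz $\gamma$ with $\gamma(s')=t$. Then $0\le u\le\varepsilon$. A curve can be continued from $t$ to $t'$ at the cost of increasing $s'$ by $2\|t-t'\|$, which gives the Lipschitz bound. A pair $(\gamma,s')$ allowed for $(t,s+h)$ is allowed for $(t,s)$, which gives the upper bound $h$.

Conversely, take a pair allowed for $(t,s)$. If $s'\ge s+h$, it is allowed for $(t,s+h)$ and its value increases by $h$. Otherwise continue $\gamma$ as a constant after $s'$ and replace $s'$ by $s+h$. The value does not decrease, and it increases by $h$ if the segment lies in $O$. ■

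The last lemma is a variant of the pyramid construction for differential inclusions (cf. [8]).

**LEMMA 3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $M$-Lipschitz, let $Z$ be open, and let $U_x\subseteq B_M$, $(x\in Z)$. Suppose that for each $x\in Z$ there is a finite set $F$ such that $\partial\varphi(x)\subset\operatorname{int}\operatorname{conv}F$ and $F\subseteq U_{x'}$ for all $x'$ near $x$. Then, for each $\varepsilon>0$, there is an $M$-Lipschitz function $f$ such that:*

*(a) $\varphi\le f\le\varphi+\varepsilon$, and $f=\varphi$ outside $Z$;*

*(b) near each $x\in Z$, $f$ is a minimum of maxima of finitely many affine functions whose gradients belong to $U_x$.*

The hypothesis on $F$ holds, in particular, if $\{(x,g)\mid g\in U_x\}$ is open and $\partial\varphi(x)\subset\operatorname{conv}U_x$ for all $x\in Z$. By (b), every limiting gradient of $f$ at $x\in Z$ belongs to $U_x$.

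*Proof:* By upper semicontinuity, $Z$ has a locally finite cover by open balls $V_\alpha$ with closures in $Z$, together with finite sets $F_\alpha$ and numbers $\kappa_\alpha>0$, such that

$$F_\alpha\subseteq U_x,\qquad \partial\varphi(x)+B_{\kappa_\alpha}\subseteq\operatorname{conv}F_\alpha,\qquad(x\in\overline V_\alpha).$$

For $x,z\in\overline V_\alpha$ put $c_{\alpha,z}(x):=\varphi(z)+\max_{g\in F_\alpha}\langle g,x-z\rangle$. The mean value theorem gives

$$\kappa_\alpha\|x-z\|\le c_{\alpha,z}(x)-\varphi(x)\le2M\|x-z\|.\tag{7}$$

Choose nonempty compact sets $K_\alpha\subset V_\alpha$ covering $Z$, and let $d_\alpha$ be the distance from $K_\alpha$ to the boundary of $V_\alpha$. Choose a finite $\theta_\alpha$-net $N_\alpha$ of $K_\alpha$. Take $\theta_\alpha$ so small that $2M\theta_\alpha$ is less than $\varepsilon$, less than $\operatorname{dist}(K_\alpha,\mathbb R^n\setminus Z)$, and less than $\kappa_\beta d_\beta$ for each of the finitely many $\beta$ with $\overline V_\beta\cap K_\alpha\ne\emptyset$. Define $f:=\varphi$ outside $Z$ and

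$$f(x):=\min\{c_{\beta,z}(x)\mid x\in\overline V_\beta,\ z\in N_\beta\},\quad(x\in Z).$$

If $x\in K_\alpha$, then (7) gives $0\le f(x)-\varphi(x)\le2M\theta_\alpha$. This proves (a). A term with $x$ on the boundary of $V_\beta$ exceeds $\varphi(x)$ by at least $\kappa_\beta d_\beta$, so it can be discarded near $x$. This proves (b).

Thus $f$ is continuous on $\mathbb R^n$ and locally $M$-Lipschitz on $Z$. Splitting a segment at its first and last points outside $Z$, if there are any, shows that $f$ is $M$-Lipschitz. ■

## 3. The Behavior Of Span Methods For Typical Problems

In this section we prove the main theorem. Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R^n$, with the complete metric $\min\{1,\sup|f-g|\}$. A property is *typical* if it holds on a countable intersection of open dense sets.

**THEOREM 1:** *Let $n\ge2$. For a typical system $f=(f_i)\in\mathcal L^I$, almost every $x\in\mathbb R^n$ has the following properties. The derivatives $\nabla f_i(x)$ exist, and any $n$ or fewer of them are linearly independent. For each nonempty $J\subseteq I$ with fewer than $n$ elements, the affine subspace*

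$$A_J(x):=x+\operatorname{span}\{\nabla f_j(x)\mid j\in J\}$$

*satisfies, for every $i\in I$:*

*(a) at every point $z\ne x$ of $A_J(x)$ where $f_i$ is differentiable, $\nabla f_i(z)$ is parallel to $A_J(x)$;*

*(b) $f_i$ is differentiable, with $\|\nabla f_i\|=1$, at almost every point of $A_J(x)$ with respect to the Lebesgue measure of that subspace.*

*Proof:* Fix an integer $k\ge2$. Let $\mathcal G_d$, $1\le d<n$, be the space of $d$-dimensional linear subspaces, and let $P_S$ be the orthogonal projection onto $S$. We say that $S\in\mathcal G_d$ is *$k$-flat* for $f$ at $x$ if the following two conditions hold.

(F1) There is $r\in(0,1/k)$ such that
$$|f_i(x+w+h)-f_i(x+w)|<r/k$$
for all $i\in I$, all $w\in S$ with $1/k\le\|w\|\le k$, and all $h\perp S$ with $\|h\|=r$.

(F2) Writing $\nabla_Sf_i$ for the gradient of the restriction of $f_i$ to $x+S$,
$$\int_{S\cap B_k}\big(1-\|\nabla_Sf_i(x+w)\|\big)\,dw<1/k,\quad(i\in I).$$

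A family of vectors $(v_i)_{i\in I}$ is *$k$-admissible* for $f$ at $x$ if any $n$ or fewer of them are independent and each nonempty subfamily with fewer than $n$ members spans a $k$-flat subspace. The point $x$ is *$k$-good* for $f$ if the family $(\nabla f_i(x))$ exists and is $k$-admissible.

**Claim 1.** *Each of (F1) and (F2) is an open condition on $(f,x,S)$, when functions are given the topology of uniform convergence on bounded sets. Hence admissibility is an open condition on $(f,x,(v_i))$.*

For (F1) this follows from compactness, with $r$ kept fixed. For (F2), parametrize converging subspaces by converging linear isometries $R:\mathbb R^d\to\mathbb R^n$. The functions $w\mapsto f_i(x+Rw)$ are 1-Lipschitz and converge uniformly on the ball of radius $k$, so their gradients converge weakly. The $L^1$ norm is weakly lower semicontinuous, and the claim follows.

Let $V$ be the largest of the volumes of the $d$-dimensional balls of radius $k$, $1\le d<n$. Let $L\in(0,1)$ satisfy $(1-L)V<1/k$. Denote by $\mathcal L_L$ the space of $L$-Lipschitz functions with uniform convergence on bounded sets. It is completely metrizable.

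**Claim 2.** *For a dense set of systems $\varphi\in\mathcal L_L^I$, the $k$-flat subspaces at $x$ are dense in $\mathcal G_d$ for every $x\in B_k$ and every $d$.*

Fix a nonempty open $W\subseteq\mathcal G_d$. Consider the systems which have, at each $x\in B_k$, a $k$-flat subspace belonging to $W$. They form an open set, by Claim 1 and the compactness of $B_k$. It suffices to prove that this set is dense, for we may then apply Baire's theorem with $W$ running through countable bases.

Let $\varphi^0$ be a system whose Lipschitz constants are at most $L_0<L$. Such systems are dense in $\mathcal L_L^I$. Choose orthogonal coordinates $x=(t,y)\in\mathbb R^d\times\mathbb R^{n-d}$ such that $S_0:=\mathbb R^d\times\{0\}$ belongs to $W$. Choose $L'\in(0,L)$, $\delta\in(0,1/k)$ and $\kappa>0$ such that

$$(1+2\kappa\sqrt n)L_0<L,\qquad \kappa\sqrt n<1/k,\qquad V_\delta+(1-L'+\kappa\sqrt n)V<1/k,\tag{8}$$

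where $V_\delta$ is the volume of the $d$-dimensional ball of radius $\delta$. Decrease $\kappa$ so that $\|P_S-P_{S_0}\|\le\kappa\sqrt n$ implies $S\in W$.

Take $O$ and $u$ from Lemmas 1 and 2, with arbitrarily small $\varepsilon$, and define

$$Y(t,y):=\big(t,\ (y_j-u(\kappa t,y_j))_j\big),\qquad Z:=\{(t,y)\mid(\kappa t,y_j)\in O\text{ for all }j\}.$$

The map $Y$ moves points by at most $\varepsilon\sqrt n$ and is $(1+2\kappa\sqrt n)$-Lipschitz. On every ball contained in the open set $Z$ it is independent of $y$. Hence the functions $\varphi_i^1:=\varphi_i^0\circ Y$ are uniformly close to $\varphi_i^0$, have Lipschitz constants less than $L$, and are independent of $y$ on those balls.

Let $x\in B_k$. Applying Lemma 1 to each coordinate $y_j$, we find vectors $\sigma_j$ of norm less than 1 such that the subspace $S:=\{(t,(\kappa\langle\sigma_j,t\rangle)_j)\mid t\in\mathbb R^d\}$ satisfies

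$$x+w\in Z\quad\text{for all }w\in S\text{ with }\delta\le\|w\|\le k.\tag{9}$$

We have $\|P_S-P_{S_0}\|\le\kappa\sqrt n$, so $S\in W$. For small $r$, the closed balls of radius $r$ about the points in (9) lie in $Z$. If $h\perp S$ and $\|h\|=r$, then

$$|\varphi_i^1(x+w+h)-\varphi_i^1(x+w)|\le\|P_{S_0}h\|\le\kappa\sqrt n\,r<r/k.$$

Thus (F1) holds. By Claim 1 and compactness, there is $\eta>0$ such that every system uniformly within $\eta$ of $\varphi^1$ has, at each $x\in B_k$, a subspace $S$ of this form satisfying both (9) and (F1).

To obtain (F2), apply Lemma 3 on $Z$ to each $\varphi_i^1$, with the constant open set

$$U:=\{g\mid\|g\|<L,\ \|P_{S_0}g\|>L'\}.$$

Its convex hull contains the open ball of radius $L$ in $S_0$, and this ball contains $\partial\varphi_i^1(z)$ for $z\in Z$. We obtain $\varphi^2\in\mathcal L_L^I$ as close to $\varphi^1$ as we wish, in particular within $\eta$. Almost everywhere on the annulus (9) we have $\|\nabla_S\varphi_i^2\|\ge L'-\kappa\sqrt n$. Now (8) gives (F2), and Claim 2 is proved.

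We shall use the following standard observation. If 1-Lipschitz functions $g^p$ converge uniformly to $g$, and $\|\nabla g\|=1$ almost everywhere on a bounded measurable set $E$, then weak convergence of the gradients gives

$$\int_E\|\nabla g^p-\nabla g\|^2\le2\int_E\big(1-\langle\nabla g^p,\nabla g\rangle\big)\longrightarrow0.\tag{10}$$

**Claim 3.** *Let $\mathcal R_k$ consist of the systems for which the points of $B_k$ that are not $k$-good have measure less than $2^{-k}$. The interior of $\mathcal R_k$ is dense in $\mathcal L^I$.*

Let $g\in\mathcal L^I$ and $\varepsilon>0$. Taking $L$ close to 1 and approximating $Lg$, choose $\varphi$ as in Claim 2 with $|\varphi_i-g_i|<\varepsilon/2$ on $B_{3k}$.

Fix $x\in B_k$. The span is a continuous and open function of an independent family of unit vectors. Hence the families of unit vectors which are $k$-admissible for $\varphi$ at $x$ form an open dense set. Choose finite sets $F_i(x)$ of unit vectors with $B_L\subset\operatorname{int}\operatorname{conv}F_i(x)$. After a small perturbation of these vectors, each of the finitely many families in $\prod_iF_i(x)$ is $k$-admissible. By Claim 1, they remain so at all points of a ball about $x$ and for all systems close enough to $\varphi$.

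Cover $B_k$ by finitely many of these balls, with centers $x_q$. Removing from each ball the closures of the preceding ones, we obtain disjoint open sets $N_q$ which cover $B_k$ up to a null set. Apply Lemma 3 to each $\varphi_i$ with $M=1$, $Z=\bigcup_qN_q$ and $U_x=F_i(x_q)$ on $N_q$.

For a small enough tolerance, the resulting system $f$ satisfies $|f_i-g_i|<\varepsilon$ on $B_{3k}$. Almost every point of $B_k$ is $k$-good for $f$, and $\|\nabla f_i\|=1$ almost everywhere in $B_k$. These properties depend only on the values in $B_{3k}$. Replacing $f_i$ by the median of $f_i$, $g_i-\varepsilon$ and $g_i+\varepsilon$, we may therefore assume that $|f_i-g_i|\le\varepsilon$ everywhere.

If $f^p\to f$ in $\mathcal L^I$, then by (10) the gradients converge almost everywhere in $B_k$ along a subsequence. By Claim 1, almost every point of $B_k$ is eventually $k$-good along that subsequence, so the measure of the remaining points tends to zero. Thus $f$ is not a limit of systems outside $\mathcal R_k$. This proves Claim 3.

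Now let $f$ belong to every $\mathcal R_k$, which is a typical property. By the Borel–Cantelli lemma, almost every $x$ is $k$-good for all large $k$. Fix such an $x$ and write $A_J(x)=x+S$. The independence assertion is immediate.

If $z\in A_J(x)$ and $z\ne x$, then (F1) supplies radii $r_k\to0$ such that $|f_i(z+r_kh)-f_i(z)|<r_k/k$ for all unit vectors $h\perp S$. This proves (a).

By (F2), $\|\nabla_Sf_i(z)\|=1$ at almost every $z\in A_J(x)$. At such a point $f_i$ is differentiable in $\mathbb R^n$, by the following argument (cf. Fitzpatrick [16]). Put $v:=\nabla_Sf_i(z)$, fix $K>0$ and let $\lambda:=K\|h\|$. Comparing $z+h$ with $z\pm\lambda v$ gives

$$\lambda-\|h-\lambda v\|+o(\lambda)\le f_i(z+h)-f_i(z)\le\|h+\lambda v\|-\lambda+o(\lambda).$$

Hence $|f_i(z+h)-f_i(z)-\langle v,h\rangle|\le\|h\|/(2K)+o(\|h\|)$. Since $K$ is arbitrary, (b) follows. ■

**COROLLARY 1:** *Let $n\ge2$. For a typical system in $\mathcal L^I$ and almost every $x^0$:*

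*(a) if there are $m<n$ inequalities, all classical span sequences starting at $x^0$ lie in the $m$-dimensional subspace $A_I(x^0)$;*

*(b) for any number of inequalities, all proper classical span sequences starting at $x^0$ lie on one line.*

*Proof:* Part (a) follows from Theorem 1(a) by induction. For $i\ne j$, the gradients of $f_i$ and $f_j$ agree almost everywhere on $\{f_i=f_j\}$. They are independent almost everywhere, so this set is null. Thus, at almost every $x^0$, a single index $j$ is maximal. Induction on the line $A_{\{j\}}(x^0)$ proves (b). ■

By Theorem 1(b), the requirement that the sequence be classical is easy to meet. It holds with probability one when each new iterate has an absolutely continuous distribution on the line or subspace in question.

The confinement does prevent the solution of problems which are uniformly close to convex ones.

**COROLLARY 2:** *Let $n\ge2$, $f_0(x):=\|x\|/2-1$ and $0<\varepsilon<1/2$. Let $x^0$ have an absolutely continuous distribution on $\{\|x\|>6\}$. There is a nonempty open subset of $\mathcal L$, consisting of functions with $|f-f_0|<\varepsilon$, whose typical member has the following property. With probability greater than $1-\varepsilon$, every classical span sequence starting at $x^0$ satisfies $f(x^k)>1/2-\varepsilon$ for all $k$.*

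*Proof:* Consider the open condition

$$|\langle v,x\rangle|<\tfrac{\sqrt3}{2}\|v\|\,\|x\|.\tag{11}$$

For $\|x\|>6$ it implies that the line $x+\mathbb Rv$ misses $B_3$. The convex hull of the unit vectors satisfying (11) contains $\nabla f_0(x)$ in its interior. Lemma 3 therefore gives $f^1\in\mathcal L$, within $\varepsilon/2$ of $f_0$, whose gradient is a unit vector satisfying (11) almost everywhere outside $B_6$. By (10), for all $f$ close enough to $f^1$, the vector $\nabla f(x^0)$ satisfies (11) with probability greater than $1-\varepsilon$. Corollary 1 completes the proof. ■

For these functions, the divergence theorem shows that the averages of $\nabla f$ and $\nabla f_0$ over any unit ball differ by at most $n\varepsilon$. The derivatives of $f$ thus carry the information needed to approach the solutions, but a classical span method does not reach the points where it is found.

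The phenomenon in Theorem 1 involves stationary points. Indeed, suppose that $f$ is differentiable almost everywhere on an affine subspace $A$, with gradient parallel to $A$. Then $\partial(f|_A)(z)\subseteq\partial f(z)$, so every minimizer of $f$ on $A$ is stationary. In the next two sections we exclude infeasible stationary points. In exchange, we give up first the differentiability at the iterates and then the memory.

## 4. Gradient Steps Need Not Reach Points Of Differentiability

In this section we examine the appeal to Rademacher's theorem made in [6]. We use two published results.

(A) (Alberti [1, Theorem 1].) Let $\Omega\subset\mathbb R^n$ be open and of finite measure, and let $v$ be a bounded Borel vector field on $\Omega$. There is $u\in C^1(\mathbb R^n)$, vanishing together with its gradient outside $\Omega$, such that $\nabla u=v$ on a set of measure at least $|\Omega|/2$ and $\|\nabla u\|_\infty\le C_n\|v\|_\infty$.

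(B) (Alberti and Marchese [3, Theorem 1.1], combined with De Philippis and Rindler [13, Theorem 1.14].) If a finite Borel measure $\mu$ on $\mathbb R^n$ is singular with respect to Lebesgue measure, some real Lipschitz function is nondifferentiable $\mu$-almost everywhere.

**THEOREM 2:** *Let $n\ge2$, let $f_0$ be locally Lipschitz on $\mathbb R^n$, let $E\subset\mathbb R^n$ be finite, and let $\varepsilon>0$. There is a function $f$ such that $f-f_0$ is $\varepsilon$-Lipschitz and bounded by $\varepsilon$, and such that, for almost every $x$ and each $a\in E$, $f$ is not differentiable at*

$$x+\lambda(\nabla f(x)+a)$$

*for almost every $\lambda\in\mathbb R$.*

Gradient steps correspond to $E=\{0\}$. We do not claim that the exceptional set of $\lambda$ is empty.

*Proof:* Let $\pi$ be the projection onto the first two coordinates. Let $O_j\subset\mathbb R^2$ be the union of a set from Lemma 1, with $d=1$ and width at most $2^{-j}$, and of its reflection in the diagonal. Constant maps $\gamma$ are allowed in the definition of width. So Fubini's theorem and the Borel–Cantelli lemma show that $N:=\limsup O_j$ is null. The sets

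$$\Gamma_j:=\{(x,v)\mid\pi(x+\lambda(v+a))\in O_j\text{ for }a\in E,\ 1/j\le|\lambda|\le j\}$$

are open and, by Lemma 1, their sections over each $x$ are dense in $\mathbb R^n$.

Enumerate the closed balls with rational centers and positive rational radii. Given $x$ and $m$, start with the $m$-th ball. At stage $j$, choose the first ball of radius less than $1/j$ which is contained in the preceding ball and in the section of $\Gamma_j$. Let $v_m(x)$ be the common point of these balls. The maps $v_m$ are Borel, the set $\{v_m(x)\mid m\ge1\}$ is dense for every $x$, and

$$x+\lambda(v_m(x)+a)\in\pi^{-1}(N),\quad(\lambda\ne0,\ a\in E).\tag{12}$$

Let $\mu_{m,a}$ be the image of the Gaussian measure on $\mathbb R^n\times\mathbb R$ under the map in (12). The measure $\mu:=\sum_{m,a}2^{-m}\mu_{m,a}$ is singular. Take a function $\psi$ from (B). Replacing it by $\arctan\psi$, we may assume that it is bounded.

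For different real $c$, the sets where $f_0+c\psi$ is differentiable and $\psi$ is not are disjoint. Hence $f_1:=f_0+c\psi$ is nondifferentiable $\mu$-almost everywhere for all but countably many $c$. Fix such a $c$, so small that $c\psi$ is $\varepsilon/2$-Lipschitz and bounded by $\varepsilon/2$.

We now correct the gradient on each open cube $Q$ of the unit lattice. Put $K_0:=\emptyset$. Suppose that $g:=f_1+u_1+\dots+u_{j-1}$ satisfies $\nabla g(x)\in\{v_m(x)\mid m\ge1\}$ on a compact set $K_{j-1}\subset Q$. At each point of $Q\setminus K_{j-1}$ where $g$ is differentiable, put $v(x):=v_m(x)-\nabla g(x)$, where $m$ is the first index for which this vector has norm at most $2^{-j-1}\varepsilon/C_n$. Put $v:=0$ elsewhere.

Let $u_j$ be given by (A) on $Q\setminus K_{j-1}$. Then $g+u_j$ has the required property on a compact set $K_j$ with $K_{j-1}\subseteq K_j\subset Q$ and $|Q\setminus K_j|\le\frac23|Q\setminus K_{j-1}|$.

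The sum $u$ of all these corrections, over all cubes, is $C^1$, is $\varepsilon/2$-Lipschitz and is bounded by $\varepsilon/2$. The function $f:=f_1+u$ is still nondifferentiable $\mu$-almost everywhere. For almost every $x$, its gradient is one of the vectors $v_m(x)$. Fubini's theorem, applied to each $\mu_{m,a}$, completes the proof. ■

Write the points of $\mathbb R^3$ as $x=(t,y)$ with $y=(y_1,y_2)$, and put $e_1:=(1,0,0)$.

**COROLLARY 3:** *For $0<\varepsilon<1$ there is a Lipschitz function $f$ on $\mathbb R^3$, uniformly within $\varepsilon$ of $|y_1|+2y_2$, which has no stationary points and satisfies $e_1\in\partial f(x)$ for all $x$. Moreover, for almost every $x^0=(t^0,y^0)$:*

*(a) $f\ge2y_2^0-|y_1^0|-\varepsilon$ on the plane $x^0+\operatorname{span}\{\nabla f(x^0),e_1\}$;*

*(b) for almost every $\alpha$ and every $\beta$, $f$ is not differentiable at $x^0+\alpha\nabla f(x^0)+\beta e_1$.*

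*Proof:* Put $\eta:=\varepsilon/17$. Let $s:\mathbb R\to[-\eta,\eta]$ be Lipschitz, with $s'=\pm1$ almost everywhere and with both signs taken on sets of positive measure in every interval. Such a function is obtained from a set which splits intervals (see [9]) by integration, reflection, periodic extension and rescaling. Put

$$\varphi_0(y):=|y_1|+2y_2+14s(y_1)+s(y_2),\qquad a:=(0,2).$$

Apply Theorem 2 to $\varphi_0$ with $E=\{a,-a\}$ and tolerance $\eta$, and call the result $\varphi$. Every $\partial\varphi_0(y)$ contains the unit disc about $a$ and lies in $\mathbb R\times[1,3]$. Hence $a\in\partial\varphi(y)$, and $p_2\ge1/2$ for all $p\in\partial\varphi(y)$.

Define $f(t,y):=\varphi(y)+s(t-2y_2)$. After a linear change of variables this is a sum of functions of separate variables. So $f$ is differentiable only where both terms are, and

$$\partial f(t,y)=\{(\theta,p-\theta a)\mid|\theta|\le1,\ p\in\partial\varphi(y)\}.$$

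This set contains $e_1$. Each of its elements has scalar product $p_2\ge1/2$ with $(2,0,1)$, so there are no stationary points.

For almost every $x^0$, the $y$-component of $\nabla f(x^0)$ is $q=\nabla\varphi(y^0)\pm a$, and (b) follows from Theorem 2. Also $|q_1|\ge12$ and $|q_2|\le6$. On the line $y^0+\mathbb Rq$ we therefore have $2y_2\ge2y_2^0-|y_1-y_1^0|$, which gives (a). ■

Suppose that a span method receives $\nabla f(x)$ when this derivative exists, and the generalized gradient $e_1$ otherwise. Suppose also that it is randomized so that, given $x^0$, the coefficient of $\nabla f(x^0)$ in each later iterate has an absolutely continuous distribution. By induction it stays in the plane of Corollary 3 with probability one. It therefore fails from almost every point of the wedge $2y_2>|y_1|+\varepsilon$, whatever its memory.

## 5. A Trap For The Generalized Gradient Method In $\mathbb R^3$

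In this section we return to the iteration (2) for one inequality. We show that it can fail although there are no infeasible stationary points and the function is piecewise affine near every iterate. We keep the notation $x=(t,y)$ and put $f_0(x):=|t|+\|y\|-1$.

**THEOREM 3:** *For $0<\varepsilon<1/4$ there are a Lipschitz function $f$ on $\mathbb R^3$ and an open set $Z$, with*

$$\{\|y\|>1+3\varepsilon\}\subseteq Z\subseteq\{\|y\|>1+\varepsilon\},$$

*such that:*

*(a) $f_0\le f\le f_0+\varepsilon$, and $f=f_0$ where $\|y\|\le1+\varepsilon$;*

*(b) $\|\xi\|\ge1/3$ for all $x\ne0$ and all $\xi\in\partial f(x)$;*

*(c) $f$ is locally piecewise affine on $Z$, and $x+\mathbb R\xi\subset Z$ whenever $x\in Z$ and $\xi$ is a limiting gradient of $f$ at $x$.*

*Proof:* Put $r_j:=1+j\varepsilon$ and $D:=\{y\mid\|y\|>r_1\}$. For $y\ne0$ let $\rho:=y/\|y\|$, and let $\tau$ be $\rho$ rotated through a right angle. Choose $\beta\ge1$ with $r_2\beta/\sqrt{\beta^2+4}>r_1$, and define

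$$\nu:=\beta\tau-\rho,\qquad e:=\rho+\tau/\beta,\qquad b:=\|\nu\|=\sqrt{\beta^2+1}.$$

Then $\langle\rho,e\rangle=1$, $\langle\nu,e\rangle=0$ and $\|e\|\le\sqrt2$. Put $H:=\{g_1\in\mathbb R\mid2b<|g_1|<4b\}$ and

$$G(y):=\{p\in\mathbb R^2\mid\|p\|<2b,\ \langle p,e(y)\rangle>1/2,\ y+\mathbb Rp\subset D\},\quad(y\in D).$$

The graph of $G$ is open. We have $\rho+\nu\in G(y)$ throughout $D$ and, by the choice of $\beta$, $\rho-\nu\in G(y)$ when $\|y\|\ge r_2$.

Let $\chi:D\to[0,1]$ be smooth, equal to 1 for $\|y\|\le r_2$ and to 0 for $\|y\|\ge r_3$. Then $\rho+\chi\nu\in\operatorname{conv}G(y)$ throughout $D$. The graph of $\operatorname{conv}G$ is open. So there is a positive continuous function $\delta(y)\le\min\{\varepsilon/2,\|y\|-r_1\}$ such that the closed disc $\Delta(y)$ of radius $\delta(y)$ about $\rho+\chi\nu$ lies in $\operatorname{conv}G(y)$.

Write $\chi=\sum_{\alpha\ge1}\chi_\alpha$ as a locally finite sum of nonnegative smooth functions with compact supports in $D$. Take the supports so small that there are constant vectors $\nu_\alpha$ of norm $b$ with $\|\nu_\alpha-\nu\|\le\delta/2$ on $\operatorname{supp}\chi_\alpha$. Choose $\varepsilon_\alpha>0$ with

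$$\varepsilon_\alpha(\chi_\alpha+\|\nabla\chi_\alpha\|)\le2^{-\alpha-1}\delta\quad\text{on }D.$$

Let $O_\alpha$ and $u_\alpha$ be given by Lemmas 1 and 2 for $d=1$ and $\varepsilon_\alpha$. With $\pi_\alpha(t,y):=(bt,\langle\nu_\alpha,y\rangle)$, define

$$\varphi(x):=f_0(x)+\sum_\alpha\chi_\alpha(y)\,u_\alpha(\pi_\alpha x),$$

$$Z:=\{x\mid y\in D,\ \text{and }\pi_\alpha x\in O_\alpha\text{ whenever }y\in\operatorname{supp}\chi_\alpha\}.$$

The set $Z$ is open and satisfies the stated inclusions. We have $0\le\varphi-f_0\le\delta(y)$ for $y\in D$, and $\varphi=f_0$ elsewhere. By Lemma 2, almost everywhere in $\mathbb R\times D$,

$$|\partial_t\varphi|\le1+2b,\qquad\|\nabla_y\varphi-\rho-\theta\nu\|\le\delta(y),\tag{13}$$

where $\theta:=\sum_\alpha\chi_\alpha\,(\partial_su_\alpha)\circ\pi_\alpha$ lies in $[0,\chi]$ and equals $\chi$ on $Z$. Hence $\varphi$ is Lipschitz, and

$$\partial\varphi(x)\subseteq[-1-2b,1+2b]\times\Delta(y)\subset\operatorname{conv}(H\times G(y)),\quad(x\in Z).\tag{14}$$

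For $x\in Z$ put $U_x:=\{g\in H\times G(y)\mid x+\mathbb Rg\subset Z\}$.

**Claim.** *The graph of $U$ is open, and $U_x$ is dense in $H\times G(y)$.*

Fix $x\in Z$ and $g\in H\times G(y)$. There are $T>0$ and a compact set $K\subset D$ such that, for $x'=(t',y')$ near $x$ and $g'=(g_1',p')$ near $g$, the inequality $\|y'+\lambda p'\|\le r_3$ implies $|\lambda|\le T$ and $y'+\lambda p'\in K$. The inclusion $x'+\mathbb Rg'\subset Z$ thus needs to be checked only for $|\lambda|\le T$. This proves openness.

For density, keep $x$ fixed. Choose $\lambda_0\in(0,T)$ such that $x+\lambda g'\in Z$ for $|\lambda|\le\lambda_0$ and $g'$ near $g$. Only finitely many supports meet $K$. For each corresponding $\alpha$, the line $\pi_\alpha(x+\mathbb Rg')$ has slope $\langle\nu_\alpha,p'\rangle/(bg_1')\in(-1,1)$, which is a continuous and open function of $g'$. Its part with $\lambda_0\le|\lambda|\le T$ has horizontal distance from $\pi_\alpha x$ between $2b^2\lambda_0$ and $4b^2T$. By Lemma 1, this part lies in $O_\alpha$ for an open dense set of $g'$ near $g$. Intersecting these finitely many sets proves the claim.

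A dense subset of an open set has the same convex hull as that set. So (14) gives $\partial\varphi(x)\subset\operatorname{conv}U_x$. Lemma 3, with tolerance $\varepsilon/2$, now gives a Lipschitz function $f$ satisfying (a) and (c).

Almost everywhere on $Z$ we have $\nabla f(x)\in U_x$, and almost everywhere off $Z$ we have $\nabla f=\nabla\varphi$. By the definition of $G$ and by (13), $\langle\nabla_yf,e\rangle\ge1/2$ almost everywhere. Since $e$ is continuous, every generalized gradient at a point with $y\ne0$ has norm at least $1/(2\sqrt2)>1/3$. Near a point with $y=0$ and $t\ne0$ we have $f=f_0$, so the first component of each generalized gradient is $\pm1$. This proves (b). ■

**COROLLARY 4:** *For the function of Theorem 3, the solution set of $f(x)\le0$ is the compact convex body $\{|t|+\|y\|\le1\}$. Every GGM sequence which starts in $Z$ and uses limiting gradients satisfies $f(x^k)>\varepsilon$ for all $k$, whatever the real parameters $\lambda_k$ are. If the parameters are prescribed in advance then, for almost every $x^0\in Z$, the function $f$ is affine near every iterate, so that the GGM sequence is unique.*

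*Proof:* The first two assertions follow from (a) and (c). The limiting gradients at points of $Z$ form a countable set. Hence, for prescribed parameters, the possible displacements $x^k-x^0$ lie in a countable set independent of $x^0$. The points of $Z$ near which $f$ is not affine form a null set. It suffices to take $x^0$ outside the corresponding countable union of its translates. ■

Adding $|x_4|+\dots+|x_n|$ to $f$ gives an example of the same kind in every dimension $n\ge3$. Thus, in these dimensions, the convexity of the envelope assumed in [6] cannot be replaced by the absence of infeasible stationary points, under any rule for the relaxation parameters.

## REFERENCES

1. G. Alberti, A Lusin type theorem for gradients, J. Funct. Anal., 100, (1991), 110–118.
2. G. Alberti, M. Csörnyei and D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, Proceedings of the International Congress of Mathematicians, Vol. III, 2010.
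3. G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, Geom. Funct. Anal., 26, (2016), 1–66.
4. P. Bianchi, W. Hachem and S. Schechtman, Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, Set-Valued Var. Anal., 30, (2022).
5. J. M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, Proc. Amer. Math. Soc., 128, (2000), 3221–3229.
6. D. Butnariu, Generalized gradient methods for solving locally Lipschitz feasibility problems, Technical Report 277, University of Texas at Arlington, 1990.
7. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
8. B. Dacorogna and P. Marcellini, Implicit Partial Differential Equations, Birkhäuser, Boston, 1999.
9. A. Daniilidis and D. Drusvyatskiy, Pathological subgradient dynamics, SIAM J. Optim., 30, (2020); arXiv:1910.13604.
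10. R. O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, Proc. Cambridge Philos. Soc., 48, (1952).
11. D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math., 20, (2020).
12. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, Advances in Neural Information Processing Systems, 35, (2022), 6692–6703.
13. G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math., 184, (2016), 1017–1039.
14. M. Dymond and O. Maleva, A dichotomy of sets via typical differentiability, Forum Math. Sigma, 8, (2020).
15. K. J. Falconer, Sets with prescribed projections and Nikodym sets, Proc. London Math. Soc., 53, (1986).
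16. S. Fitzpatrick, Differentiation of real-valued functions and continuity of metric projections, Proc. Amer. Math. Soc., 91, (1984).
17. U. Keich, On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$, Bull. London Math. Soc., 31, (1999).
18. G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837, 2026.
19. D. G. Larman, A compact set of disjoint line segments in $E^3$ whose end set has positive measure, Mathematika, 18, (1971).
20. O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, Fund. Math., 10, (1927).
21. R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, Math. Oper. Res., 47, (2022); arXiv:2007.11699.
22. J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, International Conference on Machine Learning, 2020.
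23. Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, International Conference on Machine Learning, 2024.
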